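\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered,noend]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\allowdisplaybreaks

\title{Optimal Capacity Conditions for Travel Time Estimation\\ with Whole-Trip Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Routing services can estimate travel times from noisy vehicle counts. Tsao, Yang, Gopalakrishnan and Pavone showed that, under Laplace noise, the estimate for a road has relative error at most $\delta$ with probability $1-p$ once the road's critical count is at least $\frac1\epsilon(\frac1\delta+1)\log\frac1p$. That noise protects a single location report. Protecting a trip of $h$ reports by composition turns $\log\frac1p$ into $h\log\frac1p$.

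We construct correlated noise that protects entire trips with pure differential privacy. It replaces this product by $O(h+\log\frac1p)$ on grid-like networks and by $O(h\log\log\frac1p+\log\frac1p)$ on all networks of bounded degree. The bounds do not depend on the size of the network, the time horizon or the number of users. For $h=1$ our condition is strictly weaker than the original one.

We then ask whether smaller roads could be served by some other mechanism, and show that both orders are optimal. In particular, the $\log\log\frac1p$ factor is already necessary on a binary tree.
\end{abstract}

\section{Introduction}

A routing service can measure congestion by counting the vehicles on each road, without learning whose they are. Tsao, Yang, Gopalakrishnan and Pavone~\cite{TYGP} built a decentralized protocol on this idea. Users jointly compute the counts, add Laplace noise, and convert the results into travel times. The main theorem of~\cite{TYGP} says that this is accurate on large roads. If $K_e$ is the number of vehicles at which road $e$ becomes slower than free flow by a factor $1+\delta$, then
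\begin{equation}\label{eq:old}
K_e\ \ge\ \frac1\epsilon\Big(\frac1\delta+1\Big)\log\frac1p
\end{equation}
guarantees relative error at most $\delta$ with probability at least $1-p$.

The accompanying privacy guarantee covers one report. A driver contributes to every report made during a trip, and it is the whole trip that needs protection. Dividing the privacy budget among $h$ reports multiplies the right side of~\eqref{eq:old} by $h$.

Dividing the budget in this way provides for a vehicle that meets unusually large noise at each of its reports. But large noise values are rare and scattered, and a vehicle confined to a road network cannot visit many of them. This paper determines how much capacity that restriction saves.

\subsection{Statement of Contributions}

Write $L=\log\frac1p$. Theorem~\ref{thm:main} gives the accuracy guarantee of~\cite{TYGP}, together with privacy for whole trips of up to $h$ reports, under the condition
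\begin{equation}\label{eq:new}
K_e\ \ge\ \frac1\epsilon\Big(\frac1\delta-\delta\Big)\Gamma,
\qquad
\Gamma:=\Big(\sqrt L+10\sqrt{(h-1)\Lambda}\Big)^2 .
\end{equation}
For a network of degree $D$ and dimension $\kappa$ (Definition~\ref{def:growth}),
\begin{equation}\label{eq:Lambda}
\Lambda:=\min\Big\{\kappa,\ \log D\cdot\log\Big(1+\frac{L}{\log D}\Big)\Big\}.
\end{equation}
On a street grid $\Lambda\le3$, so the costs of trip length and of confidence add instead of multiplying. The noise is independent of the data, so estimates can still be announced in real time.

The theorem in fact holds under a weaker condition, $\epsilon r_e\ge\Gamma$, where $r_e$ is the count error that the road's delay function tolerates. For the usual Bureau of Public Roads (BPR) function this lowers the required nominal capacity from order $\delta^{-5/4}$ to order $\delta^{-1}$. In the single-report example of~\cite{TYGP}, the required critical count falls from $127$ vehicles to $43$.

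Theorem~\ref{thm:lower} gives matching lower bounds. The order $L+h$ is necessary on every network that contains a cycle. For each $D\ge4$ and each $\kappa\ge2$, the corresponding branch of $\Gamma$ is optimal in the worst case, up to a universal constant.

\subsection{Related Work}

The closest result is Theorem~1 of~\cite{TYGP}, which uses the Laplace mechanism~\cite{DMNS}. Its authors later studied private learning of routing policies~\cite{TGYP}; we know of no earlier improvement of~\eqref{eq:old}. Protecting a window of consecutive reports is the aim of $w$-event privacy~\cite{KPXP}. Optimal noise for a single count is well understood~\cite{GRS,GS}, and our improvement for $h=1$ is elementary. The main contribution is the case $h>1$.

For many counts, correlated noise goes back to the $K$-norm mechanism of Hardt and Talwar~\cite{HT}. Joseph and Yu~\cite{JY} implement it for users who affect at most $h$ counts. Sparsity alone cannot improve the order $hL$ on large networks, by Theorem~\ref{thm:lower}(c). Steinke and Ullman~\cite{SU} answer $d$ counts with error $O((d+L)/\epsilon)$, which here would grow linearly with the number of roads. Dagan and Kur~\cite{DK} and Ghazi, Kumar and Manurangsi~\cite{GKM} avoid a union bound under approximate privacy, the former by using noise with rapidly vanishing tails. The optimal error for general query release under pure privacy~\cite{Fitz} grows with the number of users.

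Several of our tools have precedents. Obtaining pure privacy from a Lipschitz envelope of a log-density is the idea behind~\cite{BCSZ,Fitz}. Counting the rare sites that a path can visit, level by level, comes from the study of greedy lattice animals~\cite{CGGK,Martin}. What we add is a local analysis of the envelope, with no dependence on the total number of counts. Our simpler lower bounds are packing arguments in the style of~\cite{HT}. The tree bound telescopes over scales, as do recent lower bounds for continual counting~\cite{BDL,HL}, although the problem and the argument at each scale differ. Its extension to arbitrary mechanisms uses the averaging idea of~\cite{BDKT}.

\subsection{Organization}

Section~\ref{sec:model} sets up the model and Section~\ref{sec:method} constructs the mechanism. Section~\ref{sec:analysis} states the upper and lower bounds, Section~\ref{sec:example} evaluates them for BPR functions, and Section~\ref{sec:conclusion} lists open questions. The two theorems are proved in the appendices.

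\section{Model}\label{sec:model}

We use the road model of~\cite{TYGP} and add a description of how vehicles move between reports. Throughout, $\epsilon>0$, $\delta,p\in(0,1)$, and logarithms are natural unless a base is shown.

\subsection{Transportation Network}

Roads are the edges $e\in E$ of a finite directed graph. Under flow $x$, road $e$ has travel time $f_e(x)$ and holds $F_e(x)=xf_e(x)$ vehicles.

\begin{assumption}[Delay Functions]
Each $f_e$ is positive, non-decreasing and differentiable on $\R_+$.
\end{assumption}

The travel time at count $s$ is $\tau_e(s)=f_e(F_e^{-1}(s))$. We set $\tau_e(s)=\tau_e(0)$ for $s<0$.

\begin{definition}[Critical Count~\cite{TYGP}]
Let $c_{e,\delta}=\sup\{x:f_e(x)\le(1+\delta)f_e(0)\}$. The critical count of $e$ is $K_e=(1+\delta)c_{e,\delta}f_e(0)$. When it is finite, $\tau_e(K_e)=(1+\delta)\tau_e(0)$.
\end{definition}

Between two reports a vehicle makes one \emph{move}: it stays on its road, or enters a road that begins where its current road ends. Theorem~\ref{thm:main} also holds for any larger set of moves, provided the next definition is applied to that set.

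\begin{definition}[Degree and Dimension]\label{def:growth}
Let $B(q)$ be the least number such that, in $q$ moves, each road can reach at most $B(q)$ roads and can be reached from at most $B(q)$ roads. The network has \emph{degree} $D\ge2$ if $B(1)\le D$. It has \emph{dimension} $\kappa\ge1$ if $B(q)\le(2q)^\kappa$ for all $q\ge1$.
\end{definition}

A square grid of two-way streets has $B(q)\le8q^2-8q+5$. It therefore has degree $5$ and dimension $3$, whatever its size.

\subsection{Users and Traffic Counts}

Reports are numbered $1,\dots,T$. A \emph{cell} is a pair $(e,k)$ consisting of a road and a report, and $\cC$ is the set of cells.

\begin{definition}[Trip]
A trip is a set of cells $\gamma=\{(e_1,k+1),\dots,(e_l,k+l)\}$ with $1\le l\le h$, in which each road is reached from the previous one by a move. Its indicator vector is $\one_\gamma\in\R^{\cC}$.
\end{definition}

A dataset is a finite multiset of trips, and its vector of traffic counts is $s=\sum_\gamma\one_\gamma$. Single cells are trips, so every non-negative integer vector occurs.

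\subsection{System Objective}

A mechanism outputs a travel time estimate for every cell. Let $A_e(s)=[(1-\delta)\tau_e(s),(1+\delta)\tau_e(s)]$ be the interval of acceptable estimates when road $e$ holds $s$ vehicles.

\begin{definition}[Accuracy]
A mechanism is \emph{$(\delta,p)$-accurate on $e$} if, for every dataset and every cell $j=(e,k)$, its estimate lies in $A_e(s_j)$ with probability at least $1-p$.
\end{definition}

\begin{definition}[Tolerance]
The tolerance of road $e$ is
\[
r_e=\tfrac12\min\{s'-s:\ 0\le s<s'\text{ integers},\ A_e(s)\cap A_e(s')=\emptyset\},
\]
with $r_e=\infty$ if there is no such pair.
\end{definition}

\subsection{Privacy Requirements}

\begin{definition}[Whole-Trip Privacy]
A mechanism is \emph{$\epsilon$-private} if adding or removing one trip changes the probability of every event by a factor of at most $\ee^\epsilon$. Events may involve the outputs of all $T$ reports.
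\end{definition}

Replacing a trip then costs $2\epsilon$. This is the normalization of~\cite{TYGP}, where Laplace noise of scale $1/\epsilon$ costs $2\epsilon$ for replacing one location. Their setting is the case $h=1$.

We call a mechanism \emph{count-based} if its output distribution depends on the dataset only through $s$. The mechanism of~\cite{TYGP} and ours are both count-based.

\section{Methodology}\label{sec:method}

We begin with independent noise whose tails fall too quickly to be private, and flatten its density just enough to restore privacy.

\subsection{Differential Privacy via Infimal Convolution}

Define a polytope and a norm on $\R^{\cC}$ by
\[
P=\Big\{y:\ \sum_{i\in\gamma}|y_i|\le1\text{ for every trip }\gamma\Big\},
\qquad \|z\|=\max_{y\in P}\langle y,z\rangle .
\]
Then $\|\one_\gamma\|\le1$ for every trip, and $\|z\|\ge\|z\|_1/h$.

A \emph{profile} is a continuous non-decreasing function $g:\R_+\to(0,1]$. Given a profile, put
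\[
R(u)=\int_0^u\frac{dv}{g(v)},\qquad \psi(x)=R^{-1}(|x|).
\]
The function $\psi$ is even and convex, with $\psi(0)=0$ and $\psi'(x)=g(\psi(x))$ for $x>0$.

\begin{definition}[Trip Noise]\label{def:noise}
Let
\begin{equation}\label{eq:phi}
\phi(z)=\min_{b\in\R^{\cC}}\Big\{\sum_{i\in\cC}\psi(b_i)+\|z-b\|\Big\}.
\end{equation}
Trip noise is $Z=Y/\epsilon$, where $Y$ has density proportional to $\ee^{-\phi}$.
\end{definition}

The density exists because $\phi(z)\ge\min\{g(0),1/h\}\|z\|_1$.

\begin{lemma}[Privacy]\label{lem:privacy}
For every profile, $S=s+Z$ is $\epsilon$-private.
\end{lemma}
\begin{proof}
By~\eqref{eq:phi}, $|\phi(z+v)-\phi(z)|\le\|v\|$. The density of $S$ at $\xi$ is a fixed constant times $\exp(-\phi(\epsilon(\xi-s)))$. Adding $\one_\gamma$ to $s$ changes its logarithm by at most $\epsilon\|\one_\gamma\|\le\epsilon$.
\end{proof}

For $h=1$ we take $g\equiv1$. Then $\phi(z)=\|z\|_1$ and $Z$ is independent Laplace noise. For $h\ge2$, let $h'=h-1$ and $\eta=\min\{\frac12,5\sqrt{h'\Lambda/L}\}$, and take
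\begin{equation}\label{eq:profile}
g(u)=
\begin{cases}
\min\Big\{1,\ \dfrac{\eta}{11h'}\exp\Big(\dfrac{u}{2(\kappa+1)}\Big)\Big\}&\text{if }\Lambda=\kappa,\\[3mm]
\min\Big\{1,\ \dfrac{\eta}{2h'}\Big(1+\dfrac{u}{10\log D}\Big)\Big\}&\text{otherwise.}
\end{cases}
\end{equation}

\subsection{Private Estimation of Travel Times}

For a cell $j=(e,k)$, let $\mathcal A_j$ be the intersection of the intervals $A_e(n)$ over all integers $n\ge0$ with $|n-S_j|<r_e$. If there is no such integer, let $\mathcal A_j=\R$. Any two of these integers differ by less than $2r_e$, so their intervals meet. Compact intervals that meet pairwise have a common point, so $\mathcal A_j$ is a non-empty closed interval.

\begin{algorithm}[ht]
\caption{Travel Time Estimation with Whole-Trip Privacy}\label{alg:main}
Draw trip noise $Z$ with the profile chosen above, and keep it hidden\;
\For{each report $k=1,\dots,T$ and each cell $j=(e,k)$}{
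Announce $S_j=s_j+Z_j$\;
Output the point $\widehat\tau_j$ of $\mathcal A_j$ nearest to $\tau_e(S_j)$\;
}
\end{algorithm}

\begin{remark}[Drivers Who React to the Announcements]
Suppose that each user's position is a function of that user's own record and the earlier announcements. Given the announcements $\xi$, the counts are then a vector $s(\xi)$. The map $Z\mapsto S$ is a triangular shear, so $S$ has density proportional to $\exp(-\phi(\epsilon(\xi-s(\xi))))$, with the same constant as before. One more user changes $s(\xi)$ by one trip, and Lemma~\ref{lem:privacy} still holds.
\end{remark}

\section{Analysis: Accuracy of Travel Times under Trip Noise}\label{sec:analysis}

We first bound the error in the counts, then pass to travel times, and finally show that the resulting condition is necessary.

\subsection{Accuracy of Trip Noise}

The gradient of $\phi$ lies in $P$, so the cells of each trip share a total slope of one. A cell with very large noise receives all of the slope that the other cells on its trips leave unused. The profiles~\eqref{eq:profile} ensure that those other cells use at most $\eta$ on average, even on the worst trip. Far in the tail, each coordinate therefore decays almost as fast as if the trip had only one report.

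\begin{lemma}[Accuracy of Counts]\label{lem:counts}
The noise in Algorithm~\ref{alg:main} satisfies $\PP[|Z_j|\ge\Gamma/\epsilon]\le p$ for every cell $j$.
\end{lemma}

\subsection{Accuracy of Travel Time Estimation}

\begin{theorem}[Accurate Travel Times with Whole-Trip Privacy]\label{thm:main}
Let $h,T\ge1$, consider a network of degree $D$ and dimension $\kappa$, and define $\Gamma$ by \eqref{eq:new} and~\eqref{eq:Lambda}. Algorithm~\ref{alg:main} is $\epsilon$-private. For every dataset and every cell $j=(e,k)$ with $\epsilon r_e\ge\Gamma$, with probability at least $1-p$,
\[
\frac{|\widehat\tau_j-\tau_e(s_j)|}{\tau_e(s_j)}\le\delta .
\]
The hypothesis $\epsilon r_e\ge\Gamma$ holds whenever $K_e\ge\frac1\epsilon(\frac1\delta-\delta)\Gamma$. If $K_e\ge\frac1\epsilon(\frac1\delta+1)\Gamma$, the conclusion also holds for the unadjusted estimate $\tau_e(S_j)$.
\end{theorem}

For $h=1$ we have $\Gamma=L$, and the last sentence is Theorem~1 of~\cite{TYGP}. Appendix~\ref{app:upper} proves Lemma~\ref{lem:counts} and Theorem~\ref{thm:main}.

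\subsection{Necessity of the Capacity Condition}

The lower bounds allow a trusted operator who sees all $T$ reports before answering. Stars and trees below have a road in each direction along every edge. For an integer $a\ge2$, put
\[
\Gamma_a=L+h\log a\cdot\log\Big(1+\frac L{\log a}\Big).
\]

\begin{theorem}[Necessary Capacity]\label{thm:lower}
There is a universal constant $c>0$ such that the following hold for $\epsilon\le1$, $p\le\frac14$ and $T\ge h$. In (a)--(d), $\delta$ and the delay functions are arbitrary, and some $\epsilon$-private mechanism is assumed to be $(\delta,p)$-accurate on every road.
\begin{itemize}
\item[(a)] Every road satisfies $\epsilon\lceil r_e\rceil\ge L-\log2$.
\item[(b)] Every directed cycle of at least two roads contains a road with $\epsilon r_e\ge c(L+h)$.
\item[(c)] On the star with $a$ leaves, some road has $\epsilon r_e\ge c(L+h\min\{L,\log a\})$.
\item[(d)] On the complete $a$-ary tree of depth $h$, if the mechanism is count-based, some road has $\epsilon r_e\ge c\,\Gamma_a$.
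\item[(e)] Let $\Gamma'>0$. Suppose that on this tree, for every $\delta$ and all delay functions with $K_e\ge\Gamma'/(\epsilon\delta)$, some $\epsilon$-private mechanism, count-based or not, is $(\delta,p)$-accurate on every road. Then $\Gamma'\ge c\,\Gamma_a$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\subsection{Discussion}

Consider a network of bounded dimension that contains a cycle, and suppose its roads have a common tolerance $r$. By Theorems~\ref{thm:main} and~\ref{thm:lower}(b), the threshold for private and accurate estimation is $\epsilon r=\Theta(L+h)$, for every delay function. For fixed $h$ and $D$ we have $\Gamma=(1+o(1))L$ as $p\to0$, and part (a) shows that this leading constant is exact.

The dependence on the network is also sharp. For $\kappa\ge2$, the star with $\lfloor2^\kappa\rfloor-1$ leaves has dimension $\kappa$. For $D\ge4$, the tree with $a=D-2$ has degree $D$, and $\log a\ge\frac12\log D$. Since $\Lambda\le L$, we obtain the following worst-case orders for the factor $\Gamma$.
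\begin{center}
\begin{tabular}{l|c|c}
Networks & \cite{TYGP} with composition & Optimal order\\\hline
Dimension $\kappa$ & $hL$ & $L+h\min\{L,\kappa\}$\\
Degree $D$ & $hL$ & $L+h\log D\cdot\log(1+L/\log D)$
\end{tabular}
\end{center}

Replacing $p$ by $p/(|E|T)$ makes all estimates accurate simultaneously, provided every road meets the condition. Every shortest path computed from them is then within a factor $\frac{1+\delta}{1-\delta}$ of optimal for the current travel times. On a grid this needs $\Gamma=O(h+\log(|E|T/p))$.

We have not optimized the constant $10$. For $h\ge2$, the inequality $\Gamma<hL$ requires $L>100\Lambda$, so the gain over composition is asymptotic. For moderate $p$ one can use Laplace noise of scale $h/\epsilon$ in Algorithm~\ref{alg:main}, which is accurate when $\epsilon r_e\ge hL$.

\section{Numerical Example}\label{sec:example}

Take the BPR function $f_e(x)=f_e(0)(1+0.15v^4)$, where $v=x/c_e$ and $c_e$ is the nominal capacity. Then
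\[
\frac{d\log\tau_e}{ds}
=\frac{0.6v^3}{c_ef_e(0)(1+0.15v^4)(1+0.75v^4)}
\le\frac{0.6v^3}{c_ef_e(0)(1+0.9v^4)}
\le\frac{3}{8c_ef_e(0)},
\]
since the middle bound is largest at $v^4=10/3$. Two acceptance intervals are disjoint only if $\log\tau_e$ changes by more than $\log\frac{1+\delta}{1-\delta}\ge2\delta$. Hence $r_e\ge\frac83\delta c_ef_e(0)$, and Theorem~\ref{thm:main} applies when
\[
c_ef_e(0)\ge\frac38\cdot\frac{\Gamma}{\epsilon\delta}.
\]
Condition~\eqref{eq:old} reads $c_ef_e(0)\ge(0.15/\delta)^{1/4}L/(\epsilon\delta)$. With $h=1$, $\epsilon=0.2$ and $\delta=p=0.1$, it asks for a critical count of $127$, whereas $43$ suffices here with the same noise.

\section{Conclusion}\label{sec:conclusion}

We have determined the order of the capacity condition under which travel times can be estimated accurately while whole trips remain private. It depends on how quickly the set of reachable roads grows: trip length enters additively on grids, with a $\log\log\frac1p$ factor on trees, and with the full $\log\frac1p$ factor on large stars.

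Two questions remain. Our theorem, like that of~\cite{TYGP}, concerns the exact noise distribution. Shares of $Z$ can be prepared before any data arrive, but we have not analyzed the cost or precision of doing so by secure computation. Also, Theorem~\ref{thm:lower}(e) concerns conditions that are uniform in $\delta$. For one fixed $\delta$, a mechanism that inspects individual trips might do better on trees than any count-based one.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:upper}

We first prove Lemma~\ref{lem:counts}. For $h=1$ it is the Laplace tail formula, so assume $h\ge2$ and fix a cell $j$. Call a family of non-negative random variables $(U_i)_{i\ne j}$ \emph{light} if
\begin{equation}\label{eq:light}
\PP[U_i\ge u_i\text{ for all }i\in I]\le\prod_{i\in I}2\ee^{-u_i}
\end{equation}
for every $I\subseteq\cC\setminus\{j\}$ and all $u_i\ge0$. Independence is not required. The \emph{load} of the family is
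\[
X=\max_{\gamma\ni j}\ \sum_{i\in\gamma\setminus\{j\}}g(U_i).
\]

\begin{lemma}\label{lem:tail}
If every light family has $\E X\le\eta$, then $\PP[|Y_j|\ge R(u)]\le\ee^{-(1-\eta)u}$ for all $u\ge0$.
\end{lemma}

\begin{lemma}\label{lem:load}
For the profile~\eqref{eq:profile}, every light family has $\E X\le\eta$. Moreover $R(u)\le u+50h'\Lambda/\eta$ for $0\le u\le2L$.
\end{lemma}

To deduce Lemma~\ref{lem:counts}, take $u=L/(1-\eta)\le L+2\eta L\le2L$. Then $\PP[|Y_j|\ge R(u)]\le p$. The choice of $\eta$ gives
\[
2\eta L\le10\sqrt{h'\Lambda L},\qquad
50h'\Lambda/\eta=\max\{100h'\Lambda,\ 10\sqrt{h'\Lambda L}\}.
\]
Hence $R(u)\le L+20\sqrt{h'\Lambda L}+100h'\Lambda=\Gamma$.

\subsection{Proving Lemma~\ref{lem:tail}}

Let $b=b(z)$ be the minimizer of least Euclidean norm in~\eqref{eq:phi}. It is measurable in $z$, being the pointwise limit of the unique minimizers obtained by adding a vanishing quadratic penalty. Put $U_i=\psi(b_i)$, and let $X=X(z)$ be the corresponding load.

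\begin{observation}\label{obs:light}
For every $x$, the family $(U_i)_{i\ne j}$ is light under the probability density proportional to $\ee^{-\phi}$ on the hyperplane $\{z_j=x\}$.
\end{observation}
\begin{proof}
Fix $I\not\ni j$, levels $u_i$ and signs $\sigma_i$. Let $\Omega$ be the part of the hyperplane where $\sigma_ib_i\ge R(u_i)$ for all $i\in I$. Let $v_i=\sigma_iR(u_i)$ on $I$ and $v_i=0$ elsewhere. Since $\psi$ is convex and $\psi(0)=0$, it is superadditive on $\R_+$. On $\Omega$ we therefore have $\psi(b_i-v_i)\le\psi(b_i)-u_i$ for $i\in I$. Using $b-v$ as a candidate in the definition of $\phi(z-v)$ gives
\[
\phi(z-v)\le\phi(z)-\sum_{i\in I}u_i\qquad(z\in\Omega).
\]
Translation by $v$ preserves the hyperplane and its Lebesgue measure. Integrating shows that $\Omega$ has probability at most $\exp(-\sum_iu_i)$. Summing over the $2^{|I|}$ choices of signs gives~\eqref{eq:light}.
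\end{proof}

\begin{observation}\label{obs:slope}
If $z_j>0$ and $\partial_j\phi(z)$ exists, then $\partial_j\phi(z)\ge\psi'(z_j)(1-X(z))$.
\end{observation}
\begin{proof}
The optimality condition for the convex problem~\eqref{eq:phi} provides $y\in P$ with $\langle y,z-b\rangle=\|z-b\|$ and $y_i\in\partial\psi(b_i)$ for all $i$. In particular $|y_i|\le g(U_i)$. For any $z'$ and $b'$,
\[
\sum_i\psi(b_i')+\|z'-b'\|
\ge\sum_i\psi(b_i)+\langle y,b'-b\rangle+\langle y,z'-b'\rangle
=\phi(z)+\langle y,z'-z\rangle .
\]
Thus $y$ is a subgradient of $\phi$ at $z$, and $\partial_j\phi(z)=y_j$.

If $b_j\ge z_j$, then $y_j=\psi'(b_j)\ge\psi'(z_j)$, which is enough. If $b_j<z_j$, recall that $y$ maximizes $\langle\cdot,z-b\rangle$ over $P$. So $y_j$ is as large as its other coordinates allow:
\[
y_j=1-\max_{\gamma\ni j}\sum_{i\in\gamma\setminus\{j\}}|y_i|\ \ge\ \max\{0,1-X\}.
\]
This is at least $\psi'(z_j)(1-X)$, because $0<\psi'(z_j)\le1$.
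\end{proof}

Let $\mu(x)$ be the integral of $\ee^{-\phi}$ over $\{z_j=x\}$, which is proportional to the density of $Y_j$. Since $\phi$ is even and Lipschitz, $\mu$ is even and $\log\mu$ is Lipschitz. By Observation~\ref{obs:light} and the hypothesis, $X$ has mean at most $\eta$ on every hyperplane. Fubini's theorem and Observation~\ref{obs:slope} then give, for $0\le x_1\le x_2$,
\[
\mu(x_1)-\mu(x_2)=\int_{\{x_1<z_j<x_2\}}\partial_j\phi\ \ee^{-\phi}\,dz
\ \ge\ (1-\eta)\int_{x_1}^{x_2}\psi'(x)\mu(x)\,dx .
\]
So $\mu\,\ee^{(1-\eta)\psi}$ is non-increasing on $\R_+$. By superadditivity of $\psi$, we get $\mu(x+R(u))\le\ee^{-(1-\eta)u}\mu(x)$ for $x\ge0$. Integrating over $x\ge0$ and using evenness proves the lemma. \qed

\subsection{Proving Lemma~\ref{lem:load} when $\Lambda=\kappa$}

Put $d=\kappa+1\ge2$ and $g_0=\eta/(11h')$. Let $N(u)$ be the largest number of cells $i\ne j$ with $U_i\ge u$ on a single trip through $j$.

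For $1\le n\le h'$, we count the sets of $n$ other cells that lie on a common trip with $j$. Their reports can be chosen in at most $\binom{2h'}{n}\le(2\ee h'/n)^n$ ways. Sort these reports together with that of $j$. The consecutive gaps $q_1,\dots,q_n$ sum to at most $h'$. Choosing roads outward from $j$ leaves at most
\[
\prod_lB(q_l)\le\prod_l(2q_l)^\kappa\le(2h'/n)^{\kappa n}
\]
possibilities, by the inequality of arithmetic and geometric means. A union bound and~\eqref{eq:light} give
\[
\PP[N(u)\ge n]\le(x/n)^{dn},\qquad x:=2h'(2\ee^{1-u})^{1/d}.
\]
Since $dn\ge2$,
\[
\E N(u)\le\int_0^\infty\min\{1,(x/n)^2\}\,dn=2x\le4\sqrt{2\ee}\,h'\ee^{-u/d}\le10h'\ee^{-u/d}.
\]
Now $g(U)\le g_0+\int_0^U\frac{g_0}{2d}\ee^{u/(2d)}du$, so
\[
\E X\le g_0h'+\int_0^\infty\frac{g_0}{2d}\ee^{u/(2d)}\,\E N(u)\,du\le11g_0h'=\eta .
\]
Finally $1/g(u)\le1+\ee^{-u/(2d)}/g_0$. Hence $R(u)\le u+2d/g_0\le u+44h'\kappa/\eta$. \qed

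\subsection{Proving Lemma~\ref{lem:load} when $\Lambda<\kappa$}

Write $\ee^{U/2}=1+\int_0^\infty\frac12\ee^{u/2}\one[U\ge u]\,du$. Expanding the product and applying~\eqref{eq:light} to each term gives
\[
\E\prod_{i\in I}\ee^{U_i/2}\le\Big(1+\int_0^\infty\ee^{-u/2}du\Big)^{|I|}=3^{|I|}.
\]
At most $h^2D^{h'}\le(4D)^{h'}$ trips contain $j$. By Jensen's inequality,
\[
\E\max_{\gamma\ni j}\sum_{i\in\gamma\setminus\{j\}}U_i\le2\log\big((4D)^{h'}3^{h'}\big)\le10h'\log D,
\]
where we used $12D\le D^5$. Thus $\E X\le\frac{\eta}{2h'}(h'+h')=\eta$. Integrating $1/g$ gives
\[
R(u)\le u+\frac{20h'\log D}{\eta}\log\Big(1+\frac{u}{10\log D}\Big),
\]
which is at most $u+20h'\Lambda/\eta$ for $u\le2L$. \qed

\subsection{From Counts to Travel Times}

Privacy follows from Lemma~\ref{lem:privacy}, since the outputs are functions of $S$. If $\epsilon r_e\ge\Gamma$, then Lemma~\ref{lem:counts} gives $|S_j-s_j|<r_e$ with probability at least $1-p$. In that event $\widehat\tau_j\in\mathcal A_j\subseteq A_e(s_j)$.

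For the statements about $K_e$, we claim that for all real $0\le x\le x'$,
\begin{equation}\label{eq:ratio}
\frac{\tau_e(x')}{\tau_e(x)}\le1+\max\Big\{\delta,\ \frac{(1+\delta)(x'-x)}{K_e}\Big\}.
\end{equation}
If $x'\le K_e$, this follows from $\tau_e(x')\le(1+\delta)\tau_e(0)$. Otherwise, use that $\tau_e(y)/y=1/F_e^{-1}(y)$ is decreasing:
\[
\tau_e(x')=x\frac{\tau_e(x')}{x'}+(x'-x)\frac{\tau_e(x')}{x'}
\le\tau_e(x)+(x'-x)\frac{(1+\delta)\tau_e(0)}{K_e}.
\]
Since $\tau_e(0)\le\tau_e(x)$, the claim follows.

If $A_e(x)$ and $A_e(x')$ are disjoint, the ratio in~\eqref{eq:ratio} exceeds $1+\frac{2\delta}{1-\delta}$. Hence $r_e\ge\delta K_e/(1-\delta^2)$, and~\eqref{eq:new} implies $\epsilon r_e\ge\Gamma$.

Finally, suppose $K_e\ge\frac1\epsilon(\frac1\delta+1)\Gamma$. With probability at least $1-p$, the numbers $\max\{S_j,0\}$ and $s_j$ differ by at most $\delta K_e/(1+\delta)$. By~\eqref{eq:ratio}, their travel times are then within a factor $1+\delta$ of each other, so $\tau_e(S_j)\in A_e(s_j)$. \qed

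\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Fix a set of \emph{monitored} roads, and call their cells monitored. A \emph{detector of width $w$} is an $\epsilon$-private mechanism that labels each monitored cell low or high and, on every dataset, mislabels each cell with probability at most $p$. A cell is mislabeled if it has count $0$ and is labeled high, or has count at least $w$ and is labeled low.

An accurate mechanism yields a detector of width $w=\max_e2r_e$, where the maximum is over monitored roads and may be assumed finite. For each such road choose an integer $\sigma_e\ge0$ with $A_e(\sigma_e)\cap A_e(\sigma_e+2r_e)=\emptyset$. Add $\sigma_e$ single-cell trips to each of its cells, run the mechanism, and label a cell low when its estimate is at most $(1+\delta)\tau_e(\sigma_e)$. The detector is count-based if the mechanism is. It remains to bound the width of detectors.

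\subsection{Proving Parts (a)--(c)}

Place $\lfloor w/2\rfloor$ single-cell trips on one monitored cell. Comparison with counts $0$ and $w$ shows that each label has probability at most $p\,\ee^{\epsilon\lceil w/2\rceil}$. Hence
\begin{equation}\label{eq:two}
\epsilon w\ge\epsilon\lceil w/2\rceil\ge L-\log2\ge L/2 .
\end{equation}
Monitoring a single road gives (a).

\begin{lemma}\label{lem:pack}
Let $C_1,\dots,C_n$ be sets of $a\ge2$ monitored cells, each set lying at its own report. Suppose that every choice of one cell from each set lies on a trip. Then $\epsilon w\ge n\min\{L,\log a\}/55$.
\end{lemma}
\begin{proof}
Put $m=\min\{L,\log a\}$. Choose $j_l\in C_l$ independently and uniformly. Run the detector on $w$ copies of a trip through these cells, and let $O$ be the labels. Every output is at most $\ee^{\epsilon w}$ times as likely as on the empty dataset. Together with independence, this bounds the mutual information:
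\[
\sum_l\mathrm I(j_l;O)\le\mathrm I(j_1,\dots,j_n;O)\le\epsilon w .
\]
The event that $O$ labels $j_l$ high has probability at least $\frac34$. The other cells of $C_l$ have count zero. So under the product of the marginals of $j_l$ and $O$, this event has probability at most $\frac1a+(1-\frac1a)p\le\min\{\frac58,2\ee^{-m}\}$.

By data processing, $\mathrm I(j_l;O)$ is at least the binary relative entropy between these two probabilities. That is at least $\frac1{32}$ by Pinsker's inequality. It is also at least $\frac34(m-\log2)-\log2\ge\frac34m-\frac54$. Adding $40$ times the first bound to the second gives $41\,\mathrm I(j_l;O)\ge\frac34m$, which suffices.
\end{proof}

Take $n=\lceil h/2\rceil$. For (b), monitor the cycle, list its roads periodically as $e_0,e_1,\dots$, and let $C_l=\{e_{l-1},e_l\}\times\{2l-1\}$. For (c), monitor the roads entering leaves, and let $C_l$ be their cells at report $2l-1$. In both cases two moves lead from any cell of $C_l$ to any cell of $C_{l+1}$. Lemma~\ref{lem:pack} and~\eqref{eq:two} give (b) and (c).

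\subsection{Proving Part (d)}

Monitor the roads that enter leaves. Part (d) follows from the next lemma.

\begin{lemma}\label{lem:tree}
Every count-based detector on the tree has $\epsilon w\ge c'\,\Gamma_a$, for a universal $c'>0$.
\end{lemma}

Put $\lambda=\log a$ and $x=\min\{h,L/\lambda\}$. We have $\Gamma_a\le2L+h\lambda\log(1+x)$. This is immediate if $L\le h\lambda$, and otherwise follows from $\log(1+L/\lambda)\le\log(1+h)+L/(h\lambda)$. By~\eqref{eq:two}, it suffices to bound $\epsilon w$ below by a constant times $h\lambda\log(1+x)$.

If $x<2^{16}$, then $\lambda\log(1+x)\le12\min\{L,\lambda\}$, and Lemma~\ref{lem:pack} applied to $a$ sibling leaves suffices. So assume $x\ge2^{16}$. Let $H$ and $Q$ be the largest powers of two not exceeding $h$ and $x/4$ respectively, and put
\[
J=\log_2Q-5\ \ge\ \tfrac12\log_2x,\qquad\beta=\lceil2w/J\rceil .
\]

Draw independent integers $V_i\ge0$ with $\PP[V_i=n]=(1-\theta_i)\theta_i^n$, where $\theta_i=\frac12$ on monitored cells and $\theta_i=2^{-1/h}$ on all others. Run the detector on the counts $\beta V$. Let $O$ be its labels and $\nu(v,o)=\PP[V=v,O=o]$. The detector is count-based and private, so for a trip $\gamma$ with $n$ monitored cells,
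\begin{equation}\label{eq:shift}
\nu(v,o)\le\ee^{\epsilon\beta}\,2^{n+1}\,\nu(v+\one_\gamma,o).
\end{equation}

Give a monitored cell the \emph{score} $V_i$ if it is labeled low, and the score $-1$ otherwise. A \emph{$q$-block} is the set of $a^q$ monitored cells below one vertex of height $q$, at one report in $\{1,\dots,H\}$. Write $M(X)$ for the largest score in a block $X$. A $q$-block $X$ \emph{ties} if $M(X)\ge0$ and $M(X)$ equals the largest score in the $2q$-block containing it. We show that privacy makes ties rare unless $\beta$ is large, while accuracy makes them frequent.

\begin{observation}\label{obs:ties}
For each of the $J$ values $q=32,64,\dots,Q/2$, a uniformly random $q$-block ties with probability at most $\frac{4\epsilon\beta}{H\lambda}+\frac3{32}$.
\end{observation}
\begin{proof}
Fix a vertex of height $2q$ and a residue class of reports modulo $4q$. Let $C_1,\dots,C_n$ be the corresponding $2q$-blocks, where $n=H/(4q)$. A vehicle can pass between any two monitored roads below this vertex in exactly $4q$ moves, by climbing to the vertex and descending. It meets no monitored road in between. So for each $\mathbf j\in\prod_lC_l$ we can fix a trip $\gamma(\mathbf j)$ whose monitored cells are exactly $j_1,\dots,j_n$.

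Fix an ordering of the cells. Given $(v,o)$ and $q$-blocks $X_l\subset C_l$, let $j_l$ be the first cell of largest score in $X_l$. Let $I$ be the set of $l$ for which $X_l$ ties, and put $v'=v+\one_{\gamma(\mathbf j)}$. The map
\[
(v,o,X_1,\dots,X_n)\ \longmapsto\ \big(v',o,I,(X_l)_{l\notin I}\big)
\]
is injective. Indeed, compute the scores from $(v',o)$. For $l\in I$, the cell $j_l$ is low, so its score has risen and it is now the unique maximizer in $C_l$. For $l\notin I$, it is still the first maximizer in $X_l$. This recovers $\mathbf j$, and hence $v$ and all the $X_l$.

Choose the $X_l$ independently and uniformly, each among $A=a^q$ possibilities. By~\eqref{eq:shift} and injectivity,
\begin{align*}
\E A^{|I|}&=\sum_{v,o,X_1,\dots,X_n}\nu(v,o)A^{|I|-n}\\
&\le\ee^{\epsilon\beta}2^{n+1}\sum_{v',o}\nu(v',o)\sum_I\ \sum_{(X_l)_{l\notin I}}A^{|I|-n}
=\ee^{\epsilon\beta}2^{2n+1}\le\ee^{\epsilon\beta}8^n .
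\end{align*}
Jensen's inequality gives
\[
\frac{\E|I|}{n}\le\frac{\epsilon\beta}{nq\lambda}+\frac{\log8}{q\lambda}\le\frac{4\epsilon\beta}{H\lambda}+\frac3{32}.
\]
Averaging over the vertex and the residue class proves the observation.
\end{proof}

Choose a uniformly random monitored cell in the first $H$ reports, and let $X^{32}\subset X^{64}\subset\dots\subset X^Q$ be the blocks containing it. The probability that $X^Q$ contains a mislabeled cell is at most $a^Qp\le\ee^{-3L/4}$. The probability that $X^{32}$ has no cell with $V_i=0$ is $2^{-a^{32}}$. Since $L\ge2^{16}\log2$, neither event occurs with probability at least $\frac{15}{16}$. In that case
\[
0\le M(X^{32})\le M(X^{64})\le\dots\le M(X^Q)<w/\beta\le J/2 .
\]
The scores are integers, so at least half of these $J$ steps are ties. Observation~\ref{obs:ties} now gives
\[
\frac{15}{32}\le\frac{4\epsilon\beta}{H\lambda}+\frac3{32},
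\qquad\text{that is,}\qquad \epsilon\beta\ge\frac{3}{32}H\lambda .
\]
Since $\epsilon\beta\le2\epsilon w/J+1$ and $H\lambda\ge32$, we conclude that
\[
\epsilon w\ge\frac{JH\lambda}{32}\ge\frac{h\lambda\log(1+x)}{128}.
\]
This proves Lemma~\ref{lem:tree}. \qed

\subsection{Proving Part (e)}

We build a count-based detector by averaging. Put $\alpha=14\Gamma'/\epsilon$. Fix an integer $\ell$, take $\delta$ sufficiently small in terms of $\ell$ and the other parameters, and let $K=\Gamma'/(\epsilon\delta)$. Give every road the delay function
\[
f(x)=1+\delta\big((1+\delta)x/K\big)^{1/\delta},
\]
whose critical count is $K$. For $x\ge K/(1+\delta)$ we have $xf'(x)/f(x)\ge\frac12$. Therefore $d\log\tau/d\log s\ge\frac13$ for $s\ge K$. Two counts in $[K,2K]$ whose acceptance intervals meet thus have ratio at most $(\frac{1+\delta}{1-\delta})^3\le1+7\delta$, and they differ by at most $14\delta K=\alpha$.

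Let the random dataset $\cD$ contain $\lceil K\rceil$ single-cell trips at every cell. Add to it, independently for every possible trip, a number of copies uniform on $\{1,\dots,\ell\}$. For small $\delta$, all of its counts lie in $[K,2K]$. Run the assumed mechanism on $\cD$. Let $\widehat s_j$ be the least integer in $[K,2K]$ whose acceptance interval contains the estimate at $j$, or $\lceil K\rceil$ if there is none. Then $\xi=\widehat s-s(\cD)$ satisfies $\PP[|\xi_j|>\alpha]\le p$.

Adding or removing one copy of a trip $\gamma$ changes the distribution of $\cD$ by $1/\ell$ in total variation. With privacy, this gives, for every set $\Omega$ and either sign,
\[
\PP[\xi\in\Omega]\le\ee^\epsilon\big(\PP[\xi\pm\one_\gamma\in\Omega]+1/\ell\big).
\]
On a count vector $v$, label cell $j$ high exactly when $v_j+\xi_j>\alpha$. There are countably many $v$ and finitely many label vectors. So along a subsequence $\ell\to\infty$, the label distributions converge for every $v$. The limit is a count-based detector of width $w=\lfloor2\alpha\rfloor+1$.

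No detector has width one, because $\frac34>\frac14\ee^\epsilon$. Hence $2\alpha\ge1$ and $w\le4\alpha$. Lemma~\ref{lem:tree} gives $56\,\Gamma'\ge\epsilon w\ge c'\,\Gamma_a$, which proves (e). \qed

\end{document}
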